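# Outage Analysis of Age-of-Information for Multi-Source Systems with Unsynchronized Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $n$ periodic sources share a round-robin server, the probability that the peak age of information (AoI) exceeds a large enough multiple of the period is known to decay exponentially in $n$. This guarantee assumes that all sources sample at the same instants. In this work, each source has its own sampling phase. We consider single packet queues, a fixed load below one, and i.i.d. transmission times with unbounded support and a finite exponential moment. For every phase vector, the rate of packet preemption is determined up to polynomial factors by a bottleneck path problem. For independent uniform phases, the outage probability has three regimes. For thresholds between one and two periods, its average over the sources tends to a positive constant. At two periods, it is $\exp(-(\gamma+o(1))\sqrt n)$, where the constant $\gamma$ is characterized by an optimization over a Poisson process. Above two periods, it is exponentially small in $n$. Finally, for thresholds above one and at most two periods, serving the same sources in the order of their phases restores exponential decay, at the best rate that any phases allow under round robin.

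## I. Introduction

Monitoring and control applications need recent measurements from many devices. The age of information (AoI), introduced in [1], quantifies this need as the time since the newest delivered measurement was taken; see [2] for a survey. When the requirement is strict, the relevant metric is the outage probability, that is, the probability that the peak AoI reaches a given threshold. For a single periodic source, it was studied in [3], [4].

Lin, Huang, and Hsu [5] analyzed the outage probability for $n$ sources with period $T=nb$ under round robin. They obtained bounds that decay exponentially in $n$ for both the first-come-first-serve (FCFS) queue and the single packet queue. Their analysis was extended to heterogeneous periods in [6] and to randomized scheduling in [7]. In all three works, sources with the same period sample simultaneously. Other multi-source studies treat periodic sources under static priorities [8], polling with Poisson arrivals [9], and periodic sources with independent phases but a fixed delivery delay [10].

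Devices that share a sampling period need not share a clock. We therefore ask what becomes of the guarantee of [5] when the sampling phases differ. The difficulty is that the server waits whenever the scheduled source has no new packet. A single preemption permanently postpones the earliest time at which that source can be served in each later round, and this can trigger preemptions at other sources. The idle times and preemptions, which [5] already found hard to track, thus have a long memory. To the best of our knowledge, this system has not been analyzed before.

We assume a load below one and light-tailed transmission times with unbounded support, and obtain three results for the single packet queue.

1. For arbitrary phases, the preemption rate equals a deterministic bottleneck value up to factors polynomial in $n$ (Theorem 1).
2. For independent uniform phases, the exponential guarantee fails at every threshold up to $2T$. Below $2T$, a constant fraction of the updates is in outage. At $2T$, the outage probability of any given source is $e^{-(\gamma+o(1))\sqrt n}$, and we identify $\gamma$ (Theorems 2 and 3).
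3. For thresholds in $(T,2T]$, we find the best decay rate of round robin over all phase vectors. It is attained by sorting the random phases, and it exceeds the rate guaranteed in [5] for synchronized sources (Theorem 4).

Several ideas in the proofs are classical. Reducing a rate to a bottleneck follows the critical path analysis of disordered conductors [11]. The block argument for the Poisson problem is in the tradition of [12], and the passage from one round to all rounds resembles the theory of rotation numbers of circle maps. The constant $\theta^*$ in Theorem 4 is Kingman's exponent for a single queue [13].

Section II gives the model. Sections III, IV, and V treat arbitrary, random, and sorted phases, respectively. Section VI discusses the results, and Section VII concludes.

### A. Notation

We write $[n]=\{1,\dots,n\}$ and $(x)^+=\max\{0,x\}$. Positive constants $c,C$ may change from line to line, and never depend on $n$ or on the phases. The symbols $\Pr$ and $\mathbb E$ applied to the queueing system refer to the transmission times, with the phases held fixed. For random phases, "with high probability" (w.h.p.) and $o_P(\cdot)$ refer to the draw of the phases as $n\to\infty$.

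## II. System Model and Problem Formulation

### A. Network Model

There are $n\ge2$ sources and one base station (BS). Source $i$ generates packets at times $\phi_i+jT$, $j\ge0$, where $T=nb$ and $\phi_i\in[0,T)$ is its *phase*. Each source has a single packet queue, in which a new packet preempts a waiting one. Transmissions are never interrupted. The BS serves the sources in the cyclic order $1,\dots,n$, and waits if the scheduled queue is empty. Equal phases give the model of [5].

We number the transmissions by $m=(k-1)n+i$, where $k$ is the round and $i$ is the source. The transmission times $V_m\ge0$ are i.i.d. copies of $V$. Let $\Lambda(\theta)=\log\mathbb E e^{\theta V}$. **Throughout, we assume that $\mu=\mathbb EV<b$, that $\Lambda(\theta)<\infty$ for some $\theta>0$, and that $V$ has unbounded support.** Poisson, geometric, and exponential transmission times are covered.

Put $V[j,m)=V_j+\dots+V_{m-1}$ and $Q_\ell(t)=\Pr(V_1+\dots+V_\ell\ge t)$. Fix $\theta_0>0$ with $\kappa=\theta_0b-\Lambda(\theta_0)>0$. The Chernoff bound gives
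$$Q_\ell(\ell b+z)\le e^{-\theta_0z-\kappa\ell},\qquad z\in\mathbb R.\tag{1}$$
The rate function $I(v)=\sup_\theta\{\theta v-\Lambda(\theta)\}$ increases continuously and strictly from $0$ to $\infty$ on $[\mu,\infty)$. Cramér's theorem [14, Sec. 2.2] states that $Q_\ell(\ell v)=e^{-\ell I(v)+o(\ell)}$ for $v>\mu$. We also define
$$\theta^*=\sup\{\theta>0:\Lambda(\theta)\le\theta b\}\in(0,\infty).$$
By monotone convergence, $\Lambda(\theta^*)\le\theta^*b$.

### B. Age of Information and Problem Formulation

Extend $\phi_m$ to all integers $m$ with period $n$. Let $\lfloor t\rfloor_m$ be the largest element of $\phi_m+T\mathbb Z$ that is at most $t$. Let $B_m$ be the start time of transmission $m$, and $S_m$ the generation time of the packet it carries. Then
$$B_m=\max\{B_{m-1}+V_{m-1},\ S_{m-n}+T\},\qquad S_m=\lfloor B_m\rfloor_m,\tag{2}$$
with $B_1=\phi_1$ and $S_{i-n}=\phi_i-T$ for $i\in[n]$. The peak AoI, and the number of packets preempted since the previous update of the same source, are
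$$A_m=B_m+V_m-S_{m-n},\qquad p_m=\frac{S_m-S_{m-n}}T-1.$$
In terms of the waiting time $W_m=B_m-S_m\in[0,T)$,
$$A_m=(1+p_m)T+W_m+V_m.\tag{3}$$
Thus $A_m<2T$ means that no packet was skipped and that the packet was delivered before its successor was generated.

**Definition 1 (Outage probability and preemption rate).** The outage probability $P_{out,i}^n(x)$ and the preemption rate $\rho_i$ are the long-run averages of $\Pr(A_m\ge nx)$ and $\mathbb Ep_m$ over the transmissions of source $i$. The long-run average of $\Pr(A_m\ge nx)$ over all transmissions is $\bar P_{out}^n(x)$.

Every upper bound below is proved for the upper limit of these averages, and every lower bound for the lower limit. The results therefore also apply to the limit used in [5] whenever it exists.

## III. Arbitrary Phases

We first describe the age evolution through paths between generation times. We then use these paths to bound the preemption rate.

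### A. Age analysis under arbitrary phases

**Lemma 1.** For $m\ge1$,
$$B_m=\max_{0\le\ell<m}\{S_{m-n-\ell}+T+V[m-\ell,m)\}.\tag{4}$$
For $m>2n$,
$$B_m=\max_{0\le\ell\le n}\{R_\ell+V[m-\ell,m)\}\le B_{m-n}+T+V[m-n,m),\tag{5}$$
where $R_n=B_{m-n}$ and, for $\ell<n$,
$$R_\ell=S_{m-n-\ell}+T\le B_{m-n}+T-V[m-n-\ell,m-n).\tag{6}$$
All $R_\ell$ are determined by $(V_j)_{j<m-n}$.

*Proof.* Iterate (2), either completely or $n$ times. The inequalities follow from $S_j\le B_j\le B_{j+1}-V_j$. ∎

A *site* is a pair $(m,a)$ with $m\in\mathbb Z$ and $a\in\phi_m+T\mathbb Z$. It has *index* $m$, *height* $a$, and *lag* $a-mb$, and it belongs to the source congruent to $m$ modulo $n$. Lags of sites of the same source differ by multiples of $T$. The lag $F_m=S_m-mb$ of the transmitted packet satisfies
$$F_m=F_{m-n}+Tp_m,\tag{7}$$
so it counts preemptions.

A *step* from $(m,a)$ to $(m+\ell,a')$, with *length* $\ell\ge1$, has *weight* $Q_\ell(a'-a)$. A *path* is a finite sequence of consecutive steps between sites. Sites and weights are invariant under translation by $(n,0)$ and by $(0,T)$.

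**Definition 2 (Bottleneck value).** A *slip* is a path whose last site belongs to the same source as its first site and has a larger lag. The bottleneck value $\beta$ is the supremum, over all slips, of the smallest weight of a step in the slip.

Call a site $(m,a)$ *reached* if $S_m\ge a$, or equivalently $B_m\ge a$. The next lemma shows that the system can follow a path one step at a time without losing its progress.

**Lemma 2.** Condition on $(V_j)_{j<m}$, and suppose that $(m,a)$ is reached. Take a path from $(m,a)$ with lengths $\ell_j$ and weights $w_j$. Then a site with the same source and lag as the end of the path is reached at an index $m+D$, where
$$\mathbb ED\le\sum_j(\ell_j+n)/w_j.$$
Here $D$ is a stopping time for $V_m,V_{m+1},\dots$, whose law depends only on the lengths and weights.

*Proof.* Let the first step lead to $(m+\ell,a')$. With probability $w_1$ we have $V[m,m+\ell)\ge a'-a$, and then $(m+\ell,a')$ is reached. Otherwise, translate the path by $\lceil\ell/n\rceil(n,T)$. Its first site is again reached by (7), and we try again. Each trial uses fresh transmission times and advances the index by at most $\ell+n$. Treat the remaining steps in the same way. ∎

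### B. Preemption analysis under arbitrary phases

Let $G_k=\max_{i\in[n]}\sum_{j=0}^{k-1}p_{i+jn}$ be the largest number of packets that one source loses in $k$ rounds.

**Theorem 1.** For all phases, all $i\in[n]$, and all $k\ge1$,
$$\frac{\beta}{Cn}\le\rho_i\le Cn^2\beta,\qquad\mathbb E(G_k-3)^+\le Ckn^2\beta.\tag{8}$$

*Proof.* The lower bound applies Lemma 2 to a short slip. For the upper bound, we construct a barrier that can only be crossed by steps of weight at most $\beta$. See Appendix A. ∎

We call a sequence of phase vectors *staggered* if $\max_i|\phi_i-ib|=o(n)$.

**Corollary 1.** Both $\beta$ and $\rho_i$ are $e^{-nI(b)+o(n)}$ for equal phases, and $e^{-n\theta^*b+o(n)}$ for staggered phases. For arbitrary phases, they are at least $e^{-n\theta^*b-o(n)}$.

*Proof.* See Appendix B. ∎

## IV. Random Phases

In this section, the phases are independent and uniform on $[0,T)$. They are drawn once and then held fixed.

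### A. Preemption analysis under random phases

The sites now have density $1/T$ in the plane, so neighboring sites are at distance of order $\sqrt n$. This suggests that $-\log\beta$ has order $\sqrt n$. To identify the constant, define
$$g(u)=\inf_{\theta>0}\frac{1+u\Lambda(\theta)}{\theta}=u\,I^{-1}(1/u),\qquad u>0,$$
where $I$ is inverted on $[\mu,\infty)$. The function $g$ is positive, nondecreasing, and concave, and hence subadditive.

Take a Poisson process of intensity $\lambda$ on $(0,\infty)^2$, and regard its point $(u,w)$ as a position $u$ that can be selected at price $w$. Let
$$H_\lambda(L)=\max\Big\{\sum_{j=0}^rg(u_{j+1}-u_j)-\sum_{j=1}^rw_j\Big\}.$$
The maximum is over $r\ge0$ and over points $(u_1,w_1),\dots,(u_r,w_r)$ of the process with $0=u_0<u_1<\dots<u_{r+1}=L$. Set
$$s(\lambda)=\inf_{L>0}\frac{\mathbb EH_\lambda(L)}L,\qquad\hat g(\alpha)=\int_0^\infty e^{-\alpha u}g(u)\,du.$$
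The function $s$ depends only on the law of $V$.

**Lemma 3.** For all positive $L,\lambda,\alpha,\theta$,
$$\frac{\mathbb EH_\lambda(L)-1/\lambda}{L+1}\le s(\lambda)\le\frac{\mathbb EH_\lambda(L)}L,\tag{9}$$
$$\alpha^2\hat g(\alpha)-\frac{\alpha^2}{2\lambda}\le s(\lambda)\le\frac{\Lambda(\theta)}\theta+\frac\lambda{2\theta^2}.\tag{10}$$
The function $s$ is nondecreasing, and $s(\lambda)=b$ has a unique solution $\lambda_b\in(0,\infty)$.

*Proof.* See Appendix C. ∎

**Theorem 2.** Let $\gamma=\sqrt{b\lambda_b}$. For independent uniform phases, $\beta$ and all the rates $\rho_i$ are
$$\exp\big(-(\gamma+o_P(1))\sqrt n\big).$$
For each $\epsilon>0$, with probability tending to one, no source loses more than three packets in the first $e^{(\gamma-\epsilon)\sqrt n}$ rounds.

*Proof.* We show that steps of weight at least $e^{-\sqrt{\lambda T}}$ can gain height $ns(\lambda)+o_P(n)$ in one round. They form a slip if $s(\lambda)>b$, and cannot do so if $s(\lambda)<b$. The details are in Appendix D. The remaining claims follow from (8). ∎

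Setting $\lambda=\lambda_b$ in (10) gives the explicit bounds
$$2b\sup_{\theta>0}\theta\big(\theta b-\Lambda(\theta)\big)\ \le\ \gamma^2\ \le\ \frac{b}{2\sup_{\alpha>0}\{\hat g(\alpha)-b/\alpha^2\}}.\tag{11}$$

### B. Outage analysis under random phases

**Theorem 3.** For independent uniform phases, the following hold.

(a) If $b\le x<2b$, then $\bar P_{out}^n(x)\to2-x/b$ in probability.

(b) For any source $i=i(n)$ chosen independently of the phases,
$$-\frac1{\sqrt n}\log P_{out,i}^n(2b)\to\gamma\quad\text{in probability}.$$

(c) If $x>2b$, then $e^{-Cn}\le P_{out,i}^n(x)\le e^{-cn}$ for all $i$ and all large $n$. This part holds for every phase vector.

*Proof.* Part (a) follows because the waiting times within a round are nearly uniformly distributed. For (b), we compare outages with preemptions. Part (c) uses the Chernoff bound. See Appendix E. ∎

## V. Sorted Phases

The BS observes the arrival times, so it can number the sources in increasing order of phase. By the Glivenko–Cantelli theorem, sorted uniform phases satisfy $\max_i|\phi_i-ib|=o_P(n)$. Part (b) below thus applies to them, with $o_P(n)$ in place of $o(n)$.

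**Theorem 4.** Let $b<x\le2b$.

(a) For arbitrary phases, $\bar P_{out}^n(x)\ge e^{-n\theta^*(x-b)-o(n)}$.

(b) For staggered phases, $\max_iP_{out,i}^n(x)\le e^{-n\theta^*(x-b)+o(n)}$.

*Proof.* For (a), we force an outage at the source with the smallest lag. For (b), we apply Kingman's bound outside the short intervals that follow preemptions. See Appendix F. ∎

## VI. Discussion

For equal phases, [5] guarantees the decay rate $\sup_{\theta>0}\{\theta(x-b)-\Lambda(\theta)\}$. When $b<x\le2b$, only $\theta\le\theta^*$ can contribute, and $\Lambda(\theta)\ge\theta\mu$. That rate is therefore at most $\theta^*(x-b-\mu)^+$, which is strictly below the rate in Theorem 4.

The simulations in [5] use Poisson transmission times with mean $3$, $b=5$, and $x=10$, which is exactly the threshold $2b$. For these parameters, the leading behavior is as follows.

| Phases | Outage probability |
|---|---|
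| Equal (upper bound of [5]) | $e^{-0.55n}$ |
| Random, order unrelated to the phases | $e^{-\gamma\sqrt n}$, with $1.8<\gamma<3$ |
| Random, sorted | $e^{-4.74n}$ |

The bounds on $\gamma$ follow from (11) with $\theta=0.65$, $\alpha=1.5$, and $g(u)\ge3u+\sqrt{6u}$. The last inequality holds because $\Lambda(\theta)\ge3\theta+3\theta^2/2$.

For exponential transmission times, $g\ge\mu$, so (11) gives $\gamma\le\sqrt2\,b/\mu$. Taking $\theta$ close to $1/\mu$ in the lower bound shows that $\gamma\sim\sqrt2\,b/\mu$ as $b\to\infty$.

It was also observed in [5] that FCFS and the single packet queue perform alike at light load. This too depends on synchronization. In contrast with Theorem 3(b), FCFS has a nonvanishing outage probability at every load.

**Proposition 1.** With independent uniform phases and initially empty FCFS queues, $\bar P_{out}^n(2b)\ge\mu/(2b)-o_P(1)$.

*Proof.* Round $k$ carries the $k$-th packet of every source. One of the first $\lceil\sqrt n\rceil$ sources has phase $T-o_P(n)$. Hence, in every round $k\ge2$, the peak age of a later source $i$ is at least $2T-o_P(n)-\phi_i$ plus a sum of $i-\lceil\sqrt n\rceil$ transmission times. By the law of large numbers, every source with $\phi_i\le i\mu-\epsilon n$ is in outage with probability tending to one. The fraction of such sources tends to $b^{-1}\int_0^1(u\mu-\epsilon)^+du$. Let $\epsilon\to0$. ∎

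## VII. Conclusion

We have analyzed round robin with single packet queues for sources that share a period but not a phase. With random phases, two periods is the smallest threshold at which outages become rare, and there the decay is exponential only in $\sqrt n$. For thresholds above one and at most two periods, sorting the sources by phase gives the best decay rate that any phases allow under round robin. We have not found a closed form for $\gamma$, or the exact decay rate in Theorem 3(c).

## Appendix A: Proof of Theorem 1

**Range of $\beta$.** Every slip has a step that raises the lag, so $\beta\le e^{-\kappa}<1$ by (1). From any site, there is a step of any given length $\ell$ that raises the lag by an amount in $(0,T]$. Taking $n$ such steps gives a slip. Therefore
$$\beta\ge Q_\ell(\ell b+T)\ \text{ for all }\ell\ge1,\qquad\text{and so}\quad\beta\ge\Pr(V\ge2b)^n\ge e^{-Cn}.\tag{12}$$

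**Lower bound.** Among slips with all weights at least $\beta/2$, take one with the fewest steps, say $r$. Suppose that two of its first $r$ sites belong to the same source. Cut out the piece between them, and join the remaining pieces by a translation. This produces two shorter paths, each returning to its starting source, whose lag gains add up to that of the slip. One of them is a slip, which is a contradiction. Hence $r\le n$.

Let step $j$ have length $\ell_j$ and lag gain $z_j$. By (1), $\theta_0z_j+\kappa\ell_j\le\log(2/\beta)$. Since $\sum_jz_j>0$, summing and using (12) gives $\sum_j\ell_j\le Cn^2$.

Translate the slip so that it starts at $(i_0,\phi_{i_0})$ with $i_0\in[n]$. This site is reached. Apply Lemma 2 to the slip repeatedly. Each repetition raises the reached lag of source $i_0$ by at least $T$. The repetitions take i.i.d. numbers of transmissions with mean at most $Cn^2/\beta$. By the strong law,
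$$\liminf_{k\to\infty}\frac{F_{i_0+kn}}{kT}\ge\frac\beta{Cn}\quad\text{almost surely}.$$
The same holds for every source, because $S_{m'}>B_{m'}-T\ge S_m-T$ for $m'\ge m\ge1$. Now (7) and Fatou's lemma give the lower bound on $\rho_i$.

**Construction of a barrier.** Call a step *likely* if its weight exceeds $\beta$. No slip consists only of likely steps. A step that does not increase the height has weight one, and is therefore likely.

Let $\mathcal R$ consist of the sites $(jn,\phi_n+jT)$, $j\in\mathbb Z$, and of all sites to which a path of likely steps leads from one of them. As there is no likely slip, the sites of source $n$ in $\mathcal R$ have lag at most $\phi_n$.

Let $0\le m<n$. The site $(m,\lfloor\phi_n\rfloor_m)$ is in $\mathcal R$. If $(m,a)\in\mathcal R$, then $(n,\lfloor a\rfloor_n)\in\mathcal R$, so $a<\phi_n+2T$. Since $\mathcal R$ is invariant under translation by $(n,T)$, it has a highest site $(m,h_m)$ at every index $m$, and
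$$h_{m+n}=h_m+T,\qquad|h_m-mb-\phi_n|<2T,\qquad\phi_i-T\le h_i\le\phi_i+2T\ \ (i\in[n]).$$
By maximality, the step from $(m-\ell,h_{m-\ell})$ to $(m,h_m+jT)$ is not likely for any $\ell,j\ge1$. Together with (1), this gives
$$Q_\ell(h_m-h_{m-\ell}+jT)\le\min\{\beta,\ e^{-\theta_0(j-4)T-\kappa\ell}\}.\tag{13}$$

**Upper bound.** Define
$$Y_m=\max_{0\le\ell<m}\{h_{m-\ell}+V[m-\ell,m)\},\qquad J_m=\Big\lfloor\frac{Y_m-h_m}T\Big\rfloor\ge0.$$
By the union bound, $\mathbb EJ_m$ is at most the sum of (13) over $\ell,j\ge1$. By (12), for a large enough constant $C'$, the terms with $j>C'$ or $\ell>C'n$ contribute at most $C\beta$. There are $O(n)$ other terms. Hence $\mathbb EJ_m\le Cn\beta$.

We claim that
$$S_m\le h_m+T(1+J_1+\dots+J_m).$$
For $-n<m\le0$, with the sum empty, this follows from $h_i\ge\phi_i-T$. Let $m\ge1$, and assume the claim for smaller indices. Then (4) gives $B_m\le Y_m+T(1+J_1+\dots+J_{m-1})$. Applying $\lfloor\cdot\rfloor_m$ proves the claim for $m$.

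In $k$ rounds, source $i$ loses $(S_{i+(k-1)n}-\phi_i)/T-(k-1)$ packets. The claim and $h_i\le\phi_i+2T$ thus give $G_k\le3+\sum_{m\le kn}J_m$. Taking expectations proves both upper bounds in (8). ∎

## Appendix B: Proof of Corollary 1

By Theorem 1, it suffices to estimate $\beta$.

For equal phases, a step that raises the lag gains height $jT$ and has length $\ell<jn$, for some $j\ge1$. Its weight is at most $Q_{jn}(jT)\le e^{-nI(b)}$. Conversely, $n$ steps of length $n-1$ and height gain $T$ form a slip. Their weight is $Q_{n-1}(T)=e^{-nI(b)+o(n)}$.

Next, fix $z>0$ and $\theta>\theta^*$. By convex duality, $\sup_v\{\theta v-I(v)\}=\Lambda(\theta)>\theta b$. Hence some $v>b$ satisfies $I(v)<\theta(v-b)$. With $\ell=\lceil nz/(v-b)\rceil=O(n)$, Cramér's theorem yields
$$Q_\ell(\ell b+nz)\ge Q_\ell(\ell v)\ge e^{-n\theta z-o(n)}.\tag{14}$$
Take $z=b$, use (12), and let $\theta\downarrow\theta^*$. This proves the bound for arbitrary phases.

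For staggered phases, let $d=1+\lceil\max_i|\phi_i-ib|\rceil=o(n)$. A site of source $i$ has lag $\phi_i-ib+jT$ for an integer $j$, which we call its *level*. Every slip has a step that raises the level, and this step raises the lag by at least $T-2d$. The Chernoff bound at $\theta^*$ gives $\beta\le e^{-\theta^*(T-2d)}$. ∎

## Appendix C: Proof of Lemma 3

We first study a discrete version of $H_\lambda$, which is also needed in Appendix D. Fix $\lambda>0$, and put
$$\eta=\sqrt{\lambda T},\qquad f_-(\ell)=\max\{t:Q_\ell(t)\ge e^{-\eta}\},\qquad f_+(\ell)=\eta\,g(\ell/\eta).$$
Both functions are nonnegative and nondecreasing, and $f_+$ is subadditive. The Chernoff bound gives $f_-\le f_+$. If $\ell/\eta\to u>0$ and $\mu u<t<g(u)$, then $uI(t/u)<1$, so Cramér's theorem gives $Q_\ell(\eta t)>e^{-\eta}$ for large $n$. Hence
$$f_\pm(\ell)/\eta\to g(u)\quad\text{whenever }\ell/\eta\to u>0.\tag{15}$$
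For i.i.d. prices $U_m$ that are uniform on $[0,T)$, define
$$M_N^\pm=\max_{0=m_0<m_1<\dots<m_{r+1}=N}\Big\{\sum_{j=0}^rf_\pm(m_{j+1}-m_j)-\sum_{j=1}^rU_{m_j}\Big\}.$$

**Lemma 4.** The bounds (9) hold. Moreover, if $n'=n-o(n)$, then $M_{n'}^\pm/n\to s(\lambda)$ in probability.

*Proof.* Fix $L>0$, and let $N=\lceil L\eta\rceil$ and $\bar g=g(L+1)$. For large $n$, deleting a selected index reduces the first sum in $M_N^\pm$ by at most $f_\pm(N)\le\eta\bar g$. Thus only prices at most $\eta\bar g$ matter. Likewise, only prices at most $\bar g$ matter in $H_\lambda(L)$.

Consider the points $(m/\eta,U_m/\eta)$ with $0<m<N$ and $U_m\le\eta\bar g$. They converge in law to a Poisson process of intensity $\eta^2/T=\lambda$ on $(0,L)\times(0,\bar g)$. The limit has finitely many points, at distinct positions. By (15), $M_N^\pm/\eta$ converges in law to $H_\lambda(L)$.

The number $Z$ of these points is binomial with bounded mean, and $0\le M_N^\pm/\eta\le\bar g(1+Z)$. So the second moments of $M_N^\pm/\eta$ are bounded, and its mean converges to $\mathbb EH_\lambda(L)$.

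For an upper bound, cover $[0,n']$ by $\lceil n'/N\rceil$ blocks of length $N$. Split the gaps of any selection at the block boundaries, and drop the prices of selected boundary indices. Since $f_+$ is subadditive and nondecreasing, $M_{n'}^+$ is at most a sum of $\lceil n'/N\rceil$ independent copies of $M_N^+$. Chebyshev's inequality gives
$$\frac{M_{n'}^+}n\le\frac{\mathbb EH_\lambda(L)}L+o_P(1).\tag{16}$$

For a lower bound, alternate blocks of length $N$ with separators of $\lceil\eta\rceil$ indices. Select an optimal set in each block and the cheapest index in each separator. The gaps are at least as long as those counted within the blocks. The price paid in a separator has mean at most $T/\eta=\eta/\lambda$ and second moment $O(\eta^2)$. Chebyshev's inequality gives
$$\frac{M_{n'}^-}n\ge\frac{\mathbb EH_\lambda(L)-1/\lambda}{L+1}-o_P(1).\tag{17}$$

We have $M_{n'}^-\le M_{n'}^+$, and $L$ may be chosen separately in (16) and (17). This proves (9). By (9), the constants in (16) and (17) both tend to $s(\lambda)$ as $L\to\infty$, which proves the convergence. ∎

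We now prove (10). From $g(u)\le(1+u\Lambda(\theta))/\theta$,
$$H_\lambda(L)\le\frac{1+L\Lambda(\theta)}\theta+\sum_{(u,w):\,u<L}\Big(\frac1\theta-w\Big)^+.$$
The sum has mean $\lambda L/(2\theta^2)$, which gives the upper bound.

For the lower bound, select all points with price at most $\alpha/\lambda$. Their positions form a Poisson process of rate $\alpha$. The mean reward per gap is $\alpha\hat g(\alpha)$, and the mean price is $\alpha/(2\lambda)$. The strong law and Fatou's lemma, applied to $H_\lambda(L)/L\ge0$, give the bound.

Since $\Lambda(\theta_0)/\theta_0<b$, (10) shows that $s(\lambda)<b$ for small $\lambda$. Since $g(u)/u\to\infty$ as $u\to0$, we have $\alpha^2\hat g(\alpha)\to\infty$ as $\alpha\to\infty$. Hence $s(\lambda)>b$ for large $\lambda$.

Finally, multiplying the prices of a unit-intensity process by $\tau=1/\lambda$ produces a process of intensity $\lambda$. Under this coupling, $H_\lambda(L)$ is a maximum of nonincreasing affine functions of $\tau$. So $s=\lim_{L\to\infty}\mathbb EH_\lambda(L)/L$ is finite, convex, and nonincreasing in $\tau$. It is therefore continuous and takes the value $b$. If it took this value twice, convexity would force it to equal $b$ for all larger $\tau$, which is false. ∎

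## Appendix D: Proof of Theorem 2

We keep the notation of Appendix C. Since $\eta=\sqrt{b\lambda}\sqrt n$, it suffices to prove that, w.h.p., $\beta\le e^{-\eta}$ if $\lambda<\lambda_b$, and $\beta\ge e^{-\eta}$ if $\lambda>\lambda_b$.

For $f=f_\pm$ and a fixed real $y$, set $a_0=y$ and
$$X_m=\max_{0\le j<m}\{a_j+f(m-j)\},\qquad a_m=\lfloor X_m\rfloor_m,\qquad m\ge1.\tag{18}$$
For $m\le n$, the value $X_m$ depends only on $\phi_1,\dots,\phi_{m-1}$. Therefore the variables
$$U_m=X_m-a_m=(X_m-\phi_m)\bmod T,\qquad m\in[n],$$
are i.i.d. and uniform. Unrolling (18) gives
$$X_m=y+M_m^\pm,\qquad m\in[n].\tag{19}$$

**The case $\lambda<\lambda_b$.** Take $f=f_+$ and $y=0$. By (19) and Lemma 4, $X_n\le T$ w.h.p. On this event, we show by induction that $X_{m+n}\le X_m+T$ for all $m\ge1$, which implies $a_{m+n}\le a_m+T$.

Consider the terms in the maximum that defines $X_{m+n}$. For $j<n$, subadditivity gives
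$$a_j+f(m+n-j)\le X_n+f(m)\le T+X_m.$$
The same holds for $j=n$, because $a_n\le X_n$. For $j>n$, the induction hypothesis bounds the term by $T+a_{j-n}+f(m-(j-n))\le T+X_m$. This completes the induction. In particular, $a_m-mb$ is bounded above.

Suppose that some slip has all weights at least $e^{-\eta}$. Translate it to start at a site $(m,a)$ with $m\ge1$ and $a\le a_m$, and repeat it forever. A step of length $\ell$ gains height at most $f_-(\ell)\le f_+(\ell)$. By (18) and induction, every site $(m',a')$ that is visited satisfies $a'\le a_{m'}$. But the lags of these sites tend to infinity, which is a contradiction. Hence $\beta\le e^{-\eta}$.

**The case $\lambda>\lambda_b$.** Take $f=f_-$. Choose an integer $K\ge1$ with $s(\lambda)>b(1+1/K)$, and let $\delta=T/K$ and $n'=n-\lceil\sqrt n\rceil$. Since $X_m$ is nondecreasing in $m$, (19) and Lemma 4 give
$$\max_{m\in[n]}a_m\ge X_{n'}-\min_{n'\le m\le n}U_m=y+ns(\lambda)+o_P(n).$$
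The right side exceeds $y+T+\delta$ w.h.p. This holds simultaneously for the $K$ starting heights $y_k=k(T+\delta)$, $0\le k<K$.

For each such $k$, trace back the maximizers in (18) and translate the result by $(kn,0)$. We obtain a sequence of steps of weight at least $e^{-\eta}$. It starts at the point $(kn,y_k)$, which need not be a site. It then visits only sites with indices in $(kn,(k+1)n]$, and ends at height at least $y_{k+1}$. As $y_K=(K+1)T$, we may take sequence $K$ to be the translate of sequence $0$ by $(Kn,(K+1)T)$.

Now join the last site of sequence $k$ directly to the first site that sequence $k+1$ visits after its starting point. This step is at least as long as the first step of sequence $k+1$, and it gains no more height. Since $V\ge0$, its weight is at least $e^{-\eta}$.

We obtain a path from the first visited site of sequence $0$ to its translate by $(Kn,(K+1)T)$. This path is a slip, so $\beta\ge e^{-\eta}$. ∎

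## Appendix E: Proof of Theorem 3

**Part (a).** Fix an integer $K$, and split the sources into $K^2$ consecutive groups of nearly equal size. By the Glivenko–Cantelli theorem, in each group, every arc of $\mathbb R/T\mathbb Z$ of length $yT$ contains a fraction $y+o_P(1)$ of the phases, uniformly over the arcs.

By (5) and (1), the start times in any given round after the second span at most $2T$, except with probability at most $e^{-\kappa n}$. In that case, since $B_m$ is nondecreasing, it varies by at most $T/K$ within all but at most $2K$ groups.

We have $W_m=(B_m-\phi_m)\bmod T$. Within a group where $B_m$ varies by at most $T/K$, the condition $W_m\ge yT$ therefore holds whenever $\phi_m$ lies in a certain arc of length $(1-y-1/K)^+T$. It fails outside an arc of length at most $(1-y+1/K)T$. Thus the fraction of transmissions in the round with $W_m\ge yT$ is
$$1-y+O(1/K)+o_P(1),$$
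uniformly in $y\in[0,1]$ and in the round.

By Theorem 2, the long-run fraction of transmissions with $p_m\ge1$ is $o_P(1)$. Also, $\Pr(V_m>\sqrt n)\to0$. Apply (3) with $y=x/b-1$, and let $K\to\infty$.

**Part (b), lower bound.** Let $m>2n$ be a transmission of source $i$. By (5), $p_m<1+V[m-n,m)/T$. Thus (1) gives $\Pr(p_m\ge j)\le e^{-\theta_0(j-2)T-\kappa n}$. By (3), $p_m\ge1$ implies $A_m\ge2T$. Hence
$$\Pr(A_m\ge2T)\ge\mathbb Ep_m-\sum_{j\ge2}\Pr(p_m\ge j)\ge\mathbb Ep_m-Ce^{-\kappa n}.\tag{20}$$

**Part (b), upper bound.** Condition on $\mathcal F=\sigma(V_j:j<m-n)$, and put $t_\ell=S_{m-n}+2T-R_\ell$ for $0\le\ell\le n$. By (5), $A_m\ge2T$ if and only if $V[m-\ell,m+1)\ge t_\ell$ for some $\ell$. Similarly, $p_m\ge1$ if and only if $V[m-\ell,m)\ge t_\ell$ for some $\ell$. Therefore
$$\Pr(A_m\ge2T\mid\mathcal F)\le\sum_{\ell=0}^nQ_{\ell+1}(t_\ell),\qquad\max_{1\le\ell\le n}Q_\ell(t_\ell)\le\Pr(p_m\ge1\mid\mathcal F).\tag{21}$$
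Fix $\epsilon\in(0,1)$, and let $C_0=2b+(\gamma+1)/\theta_0$.

First consider $\ell\le\epsilon\sqrt n$. We have $t_0=T$. For $1\le\ell<n$, the number $t_\ell$ is positive by (6), and it is congruent to $\phi_i-\phi_{i-\ell}$ modulo $T$. Exclude the phase vectors for which
$$(\phi_i-\phi_{i-\ell})\bmod T<C_0\sqrt n\quad\text{for some }1\le\ell\le\epsilon\sqrt n.$$
They have probability at most $\epsilon C_0/b$. For all other phase vectors, all $m$, and large $n$, (1) gives
$$Q_{\ell+1}(t_\ell)\le e^{-(\gamma+1)\sqrt n},\qquad0\le\ell\le\epsilon\sqrt n.$$

Next consider $\ell>\epsilon\sqrt n$. Choose $v>0$ with $\Pr(V>v)^\epsilon\le e^{-(\gamma+1)}$. Among $\ell+1$ summands, either some $\ell$ exceed $v$, or some two are at most $v$. Hence, for every $t$,
$$
\begin{aligned}
Q_{\ell+1}(t)&\le(\ell+1)\Pr(V>v)^\ell+(\ell+1)^2Q_{\ell-1}(t-2v)\\
&\overset{(a)}\le(\ell+1)e^{-(\gamma+1)\sqrt n}+\frac{(\ell+1)^2}{\Pr(V\ge2v)}\,Q_\ell(t),
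\end{aligned}
$$
where (a) uses $Q_\ell(t)\ge\Pr(V\ge2v)\,Q_{\ell-1}(t-2v)$. The denominator is positive because $V$ is unbounded.

Substituting both estimates into (21) and taking expectations gives
$$\Pr(A_m\ge2T)\le Cn^2e^{-(\gamma+1)\sqrt n}+C_\epsilon n^3\,\mathbb Ep_m,\tag{22}$$
where $C_\epsilon$ does not depend on $n$ or $m$. Average (20) and (22) over the transmissions of source $i$, and apply Theorem 2. Since $\epsilon$ is arbitrary, part (b) follows.

**Part (c).** We have $A_m\ge V[m-n,m+1)$, so $\Pr(A_m\ge nx)\ge\Pr(V\ge x)^n$.

For the upper bound, (5), (6), and $S_{m-n}>B_{m-n}-T$ give
$$A_m\le\max\Big\{T+V[m-n,m+1),\ \ 2T+\max_{0\le\ell<n}\big(V[m-\ell,m+1)-V[m-n-\ell,m-n)\big)\Big\}.$$
By (1), the first term reaches $nx$ with exponentially small probability. In the second term, the two sums have disjoint indices. By the Chernoff and union bounds, this term reaches $nx$ with probability at most
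$$n\exp\big(\Lambda(\theta)-n[\theta(x-2b)-\Lambda(\theta)-\Lambda(-\theta)]\big).$$
Since $0\le\Lambda(\theta)+\Lambda(-\theta)=O(\theta^2)$, the expression in square brackets is positive for small $\theta>0$. ∎

## Appendix F: Proof of Theorem 4

Put $z=x-b\in(0,b]$.

**Part (a).** Fix $\theta>\theta^*$, and take $\ell$ as in (14). Fix $m_0\ge n$, and condition on $(V_j)_{j<m_0}$. Let $F$ be the smallest of $F_{m_0-n+1},\dots,F_{m_0}$, and let $i$ be a source that attains it. Let $m$ be the transmission of source $i$ in $(m_0+\ell,m_0+\ell+n]$. By (2),
$$B_{m-\ell}\ge S_{m-\ell-n}+T\ge F+(m-\ell)b.$$
With conditional probability at least $Q_\ell(\ell b+nz)$, we thus have $B_m\ge F+mb+nz$.

On this event, if $F_{m-n}=F$, then $A_m\ge nx$. Otherwise, source $i$ had a preemption at an index in $(m_0,m-n]$, and its peak age there was at least $2T\ge nx$. So the window $(m_0,m_0+\ell+n]$ contains an outage with probability at least $Q_\ell(\ell b+nz)$. Averaging over disjoint windows gives
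$$\bar P_{out}^n(x)\ge\frac{Q_\ell(\ell b+nz)}{\ell+n}\ge e^{-n\theta z-o(n)}.$$
Let $\theta\downarrow\theta^*$.

**Part (b).** We use the integer $d=o(n)$ and the levels from Appendix B. Let $\nu_m$ be the level of $(m,S_m)$. By (7), this is the number of packets that its source has lost so far, and $\nu_m=0$ for $-n<m\le0$. Put $\nu_m^*=\max_{j\le m}\nu_j$. Call transmission $m$ *behind* if $\nu_m<\nu_m^*$, and a *record* if $\nu_m>\nu_{m-1}^*$.

Suppose that transmission $m-n$ is not behind. Then $F_j\le F_{m-n}+2d$ for all $j\le m-n$, and (4) gives
$$A_m\le T+2d+b+\max_{0\le\ell<m}\{V[m-\ell,m+1)-(\ell+1)b\}.$$
Since $\mathbb Ee^{\theta^*(V-b)}\le1$, the maximal inequality for nonnegative supermartingales (Kingman's bound [13]) yields
$$\Pr(A_m\ge nx,\ m-n\text{ is not behind})\le e^{-\theta^*(nz-2d-b)}.\tag{23}$$

It remains to count the transmissions of a given source $i$ that are behind. After a record at $m$, choose a path from $(m,S_m)$ to a site of source $i$, with all its sites at level $\nu_m$. For large $n$, we can take its total length in $[n,2n)$ and all its step lengths in $[d,2d]$. Each step raises the lag by at most $2d$, so its weight is at least $\Pr(V\ge b+2)^{2d}=e^{-o(n)}$. By Lemma 2, source $i$ reaches level at least $\nu_m$ within a number of transmissions whose conditional mean is at most $e^{o(n)}$, uniformly in $i$ and $m$.

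Every transmission of source $i$ that is behind lies in the interval of this kind that begins at the latest record. There are at most $G_k$ records in $k$ rounds. By Theorem 1 and Corollary 1, the long-run expected fraction of the transmissions of source $i$ that are behind is at most
$$e^{o(n)}\limsup_{k\to\infty}\frac{\mathbb EG_k}k\le e^{o(n)}\,Cn^2\beta=e^{-n\theta^*b+o(n)}.$$
Adding this to (23) and using $z\le b$ completes the proof. ∎
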